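# ESTIMATION OF DERIVATIVES IN SEPARABLE MODELS WITH AN UNKNOWN, NONSMOOTH LINK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Severance-Lossin and Sperlich proved that a component of an additive regression and its derivatives can be estimated at the one dimensional rate, with a normal limit. We prove such a theorem when the regression is an unknown strictly increasing function of an additive index. This link need not be differentiable or even continuous. We assume at least three regressors with a positive Lipschitz density on a cube, a positive continuous error variance, and components with known bounds on their smoothness and a known positive lower bound on their slopes. The bias is that of a univariate local polynomial. For absolutely continuous links the variance is given by the oracle formula. Earlier results on this rate need a link as smooth as the components. With two regressors no rate of convergence can be guaranteed.

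**Keywords:** Derivative Estimation, Additive Models, Unknown Link, Strong Separability, Oracle Efficiency.

## 1. Introduction.

A regression model is strongly separable if

$$m(x)=E(Y\mid X=x)=G\{\eta(x)\},\qquad \eta(x)=\sum_{\alpha=1}^d f_\alpha(x_\alpha),\tag{1}$$

where the components $f_\alpha$ and the increasing link $G$ are unknown. A linear link gives the additive model. For a production function, the ratios $f_\alpha'/f_\beta'$ are the rates of substitution between inputs. Separability says that $G$ is monotone, but it says nothing about the smoothness of $G$. This paper asks whether such smoothness is needed to estimate the $f_\alpha$ and their derivatives.

Severance-Lossin and Sperlich (1999), SLS below, give (1) as the general separable technology and develop their theory for the additive case. They combine the marginal integration of Linton and Nielsen (1995) with local polynomials of degree $p$. Their Theorem 1 gives a normal limit for an estimator of $f_\alpha^{(\nu)}$ at the rate $n^{-(p+1-\nu)/(2p+3)}$, using kernels whose order grows with $d$. For a known link, oracle bias and variance were later obtained by Fan, Härdle and Mammen (1998), and in any dimension by Mammen, Linton and Nielsen (1999) and Horowitz and Mammen (2004). Wahl (2014) allows rough nuisance components. Gregory, Mammen and Wahl (2021) and Guo, Yuan and Zhang (2019) treat derivatives in sparse additive models.

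Unknown smooth links are studied by Horowitz (2001) and Jacho-Chávez, Lewbel and Linton (2010). The closest results to ours are those of Horowitz and Mammen. In (2007) they obtain the rate $n^{-k/(2k+1)}$ when the link and the components have $k$ derivatives. In (2011) they obtain an oracle normal limit at the rate $n^{-2/5}$ when all these functions have sufficiently smooth second derivatives. We know of no result giving the one dimensional rate for a nonparametric index under a merely monotone link.

We prove three things.

1. For $d\ge3$ and smooth components with slopes bounded away from zero, a limit theorem of the SLS form holds for every strictly increasing link. The design and error conditions are close to theirs.
2. For the same components and links, the whole index can be estimated at the one dimensional rate in mean square, under any design density bounded above and below on the cube.
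3. For $d=2$ there are strictly increasing links under which the pointwise minimax rate is arbitrarily slow.

The first two results cannot be derived from a convergence rate for $m$. Even with $\eta$ known, estimating $m$ is isotonic regression, whose minimax rate is $n^{-1/3}$. The slope condition is natural for production functions, but it is not imposed by Horowitz and Mammen. In the additive model it can be dropped.

The estimator rests on a sign property. Let $\theta$ be a trial index and $\Delta=\eta-\theta$. If $\theta(x)=\theta(x')$, then

$$\{m(x)-m(x')\}\{\Delta(x)-\Delta(x')\}=\{G(\eta(x))-G(\eta(x'))\}\{\eta(x)-\eta(x')\}\ge0.\tag{2}$$

Differences between matched observations therefore point from $\theta$ towards $\eta$. For linear indices, monotonicity is used in related ways by Han (1987), Cavanagh and Sherman (1998), Kalai and Sastry (2009), and Balabdaoui, Groeneboom and Hendrickx (2019). Our main step is to show that, for $d\ge3$, the average of (2) has the exact order $\|\Delta\|^2$ over an infinite dimensional class of indices, however irregular $G$ is.

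Section 2 gives the estimator and its properties. Section 3 returns to the additive model, Section 4 treats two regressors, and Section 5 concludes. The conditions and all proofs are in the Appendix.

## 2. The Estimator.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $Y_i=m(X_i)+\epsilon_i$. The regressors have density $\varphi$ on $[0,1]^d$, and the errors have conditional variance $\sigma^2(X_i)$. A bar denotes removal of the $\alpha$th coordinate, which is written first in $\varphi$, $\sigma^2$ and $\eta$.

Let $\mathcal H\subset L^2([0,1]^d)$ be the space of functions $\sum_\beta\theta_\beta(x_\beta)$ with $\int_0^1\theta_\beta=0$. Its norm and inner product are taken with respect to Lebesgue measure. Put $\eta^0(x)=\sum_\beta(x_\beta-\frac12)$.

Call a function *$(r,L)$-smooth* if its derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$, and the last of them is Hölder with exponent $r-\lceil r\rceil+1$ and constant $L$. For given $r\ge2$ and $L\ge2$ we assume that $\eta$ belongs to the compact convex set

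$$\Theta=\big\{\theta\in\mathcal H:\ \theta_\beta\text{ is }(r,L)\text{-smooth},\ \theta_\beta'\ge1/L\text{ for all }\beta,\ \ \langle\theta,\eta^0\rangle=\|\eta^0\|^2\big\}.$$

The centring and the last equation fix the location and scale of the index, which could otherwise be absorbed in $G$.

**The pilot.** Given $n$ observations, form $B=\lfloor\sqrt n\rfloor$ disjoint batches of size $B$. Put $g=1/B$ and $k=\lceil n^{1/(2r+1)}\rceil$. Let $e_1,\dots,e_{dk}$ be an orthonormal basis of the polynomials in $\mathcal H$ of degree at most $k$. Start from $\theta^0=\eta^0$. For $j=1,\dots,B$, use the $j$th batch to compute

$$\widehat\Psi_j(b)=\frac1{B(B-1)g}\sum_{i\ne l}(Y_i-Y_l)\{b(X_i)-b(X_l)\}\,1\{|\theta^{j-1}(X_i)-\theta^{j-1}(X_l)|\le g\},$$

$$\theta^j=\operatorname{Proj}_\Theta\Big(\theta^{j-1}+\frac{\tau}{j+\sqrt B}\sum_{s=1}^{dk}\widehat\Psi_j(e_s)e_s\Big).$$

Here $\tau$ is a step constant. The pilot is $\tilde\eta=\theta^B$. It involves only convex projections and needs no consistent starting value.

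**The local correction.** Split the sample into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n_0=\lfloor n/\log n\rfloor$ and a remainder $\mathcal D_4$ of size $N$. Compute $\tilde\eta$ from $\mathcal D_1$, with $n_0$ in place of $n$ and $\tau=\log n_0$.

With the same $g$, cut the line into cells $[jg,(j+1)g)$. Let $\widehat G(v)$ be the mean of those $Y_i$ in $\mathcal D_2$ for which $\tilde\eta(X_i)$ lies in the cell of $v$. Undefined ratios are set to zero throughout. Put

$$R_i=Y_i-\widehat G\{\tilde\eta(X_i)\},\qquad U_i=(X_{i\alpha}-x_\alpha)/h,\qquad h=h_0n^{-1/(2p+3)}.$$

A *weight* is a nonnegative Lipschitz function $\omega$ on $[0,1]^{d-1}$ that vanishes on the boundary and has $\int\omega^2=1$. Fix a finite or countable list $\Omega$ of weights whose first member is positive in the open cube. Let $\Omega_n$ consist of those among its first $\lfloor\log n\rfloor$ members whose Lipschitz constant is at most $\log n$. With a nonnegative kernel $K$ and $\lambda=n^{-1/8}$, define

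$$\widehat J(\omega)=\frac1{n_0h\lambda}\sum_{i\in\mathcal D_3}K(U_i)\,\omega(\overline X_i)\big[\widehat G\{\tilde\eta(X_i)+\lambda\}-\widehat G\{\tilde\eta(X_i)\}\big],$$

$$\widehat V(\omega)=\frac1{n_0h}\sum_{i\in\mathcal D_3}K(U_i)\,\omega^2(\overline X_i)\min(R_i^2,\log n).$$

Let $\widehat\omega$ maximize $\widehat J^2/\widehat V$ over $\Omega_n$.

Write $\mu_q(K)=\int u^qK(u)du$ and let $(s_{jl})$ be the inverse of the matrix $(\mu_{j+l}(K))_{0\le j,l\le p}$. The equivalent kernel used by SLS is $K_\nu^*(u)=\sum_l s_{\nu l}u^lK(u)$. It satisfies $\mu_j(K_\nu^*)=1\{j=\nu\}$ for $0\le j\le p$. Our estimator is

$$\widehat f_\alpha^{(\nu)}(x_\alpha)=\frac{\nu!}{h^\nu}\Big\{\int K_\nu^*(u)\,\tilde\eta_\alpha(x_\alpha+hu)\,du+\frac1{Nh\widehat J(\widehat\omega)}\sum_{i\in\mathcal D_4}K_\nu^*(U_i)\,\widehat\omega(\overline X_i)R_i\Big\}.\tag{3}$$

The population versions of $\widehat J$ and $\widehat V$ are

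$$J(\omega)=\frac d{dy}\Big|_{y=0}\int\omega(\bar x)\,G\{\eta(x_\alpha,\bar x)+y\}\,\varphi(x_\alpha,\bar x)\,d\bar x,\qquad V(\omega)=\int\omega^2(\bar x)\,(\sigma^2\varphi)(x_\alpha,\bar x)\,d\bar x.$$

The derivative exists for every monotone $G$, by Lemma 4. Put $I_\alpha=\sup_{\omega\in\Omega}J(\omega)^2/V(\omega)$.

**THEOREM 1.** *Let $d\ge3$ and assume (A1)–(A5) of the Appendix. In particular, $\eta\in\Theta$, $\varphi$ is positive and Lipschitz, and $G$ may be any strictly increasing function. Let $0\le\nu\le p$ and $r\ge p+1$, with $r>p+1$ if $\nu=0$. At every $x_\alpha\in(0,1)$ at which $f_\alpha^{(p+1)}$ exists, $I_\alpha\in(0,\infty]$ and*

$$n^{\frac{p+1-\nu}{2p+3}}\big\{\widehat f_\alpha^{(\nu)}(x_\alpha)-f_\alpha^{(\nu)}(x_\alpha)\big\}\xrightarrow{L}N(b_\alpha,v_\alpha),$$

*where*

$$b_\alpha=\frac{\nu!\,h_0^{p+1-\nu}}{(p+1)!}\,\mu_{p+1}(K_\nu^*)\,f_\alpha^{(p+1)}(x_\alpha),\qquad v_\alpha=\frac{\nu!^2\,\|K_\nu^*\|_2^2}{h_0^{2\nu+1}\,I_\alpha}.$$

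*If $\Omega$ is finite, then $v_\alpha>0$. If $\Omega$ is dense among all weights in the supremum norm and $G$ is absolutely continuous, then*

$$I_\alpha=\int\frac{G'\{\eta(x_\alpha,\bar x)\}^2}{\sigma^2(x_\alpha,\bar x)}\,\varphi(x_\alpha,\bar x)\,d\bar x.\tag{4}$$

When $I_\alpha=\infty$, the limit is the point mass at $b_\alpha$.

The bias is the one found by SLS, and it involves neither the design nor the link. Formula (4) gives the familiar oracle variance, that of a weighted local polynomial fit when a smooth link and the other components are known. No restriction on the parity of $p-\nu$ is needed, and no smoothness requirement grows with $d$. For derivatives one may take $r=p+1$, where the rate is the optimal one for a single regressor (Stone, 1980).

The proof uses the following bound for the pilot, which needs no continuity of $\varphi$ or $\sigma^2$. The number $\kappa$, defined in (A3), is the least increase of $G$ over an interval of length $1/(4L)$ in the range of $\eta$.

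**THEOREM 2.** *Let $d\ge3$, $\eta\in\Theta$, and let $G$ be nondecreasing. Suppose that*

$$\kappa\ge1/M,\qquad |G|\le M,\qquad \sigma^2\le M,\qquad 1/M\le\varphi\le M.\tag{5}$$

*There are $\tau_0,n_1,C$, depending only on $d,r,L,M$, such that the pilot based on $n\ge n_1$ observations with $\tau_0\le\tau\le\log n$ satisfies*

$$E\|\tilde\eta-\eta\|^2\le C\tau^2\,n^{-2r/(2r+1)}.$$

The choice $\tau=\tau_0$ gives the univariate rate of Stone (1982), uniformly over these links. The choice $\tau=\log n$ loses a logarithmic factor but needs no knowledge of $M$.

## 3. The Additive Model.

When the link is linear, the components can be made increasing by adding a known linear function of $X$ to $Y$. Artificial regressors can also be appended. Theorem 1 therefore covers the model of SLS with neither the slope condition nor the restriction $d\ge3$.

**COROLLARY.** *Let $d\ge2$ and $m(x)=c+\sum_\beta f_\beta(x_\beta)$, where $Ef_\beta(X_{i\beta})=0$ and the $f_\beta$ are $(r,L_0)$-smooth for known $r$ and $L_0$. Assume (A1), (A4) and (A5), and let $\nu,r,x_\alpha$ be as in Theorem 1. Then there is an estimator of $f_\alpha^{(\nu)}(x_\alpha)$ for which the limit in Theorem 1 holds with $I_\alpha=\int(\varphi/\sigma^2)(x_\alpha,\bar x)\,d\bar x$.*

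SLS assume $r=p+2$, so every $\nu\le p$ is covered. The corollary does require a cube as support, a positive error variance and a known bound $L_0$. Let $\varphi_{-\alpha}$ be the density of $\overline X_i$. By the Cauchy–Schwarz inequality,

$$\frac1{I_\alpha}\le\int\sigma^2(x_\alpha,\bar x)\,\frac{\varphi_{-\alpha}^2(\bar x)}{\varphi(x_\alpha,\bar x)}\,d\bar x.$$

The right side is the variance factor of SLS. Equality holds only if $(\varphi/\sigma^2)(x_\alpha,\cdot)$ is proportional to $\varphi_{-\alpha}$. This gain for a known link goes back to Fan, Härdle and Mammen (1998). Theorem 1 shows that, once the scale of the index is fixed, it does not depend on knowing that the link is linear, or even continuous.

## 4. Two Regressors.

With three or more regressors, a single level surface of $m$ carries an additive functional equation, which determines the components locally up to location and a common scale. A level curve in the plane does not. A similar distinction between two and three factors is familiar from Debreu (1960). Here it has a statistical consequence.

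**THEOREM 3.** *Let $d=2$, with uniform design and independent $N(0,1)$ errors. Fix $x_1\in(0,1)$, an integer $0\le\nu<r$ and positive numbers $\rho_n\to0$. There is a strictly increasing $G$ such that, even when $G$ is known,*

$$\limsup_{n\to\infty}\ \inf_{T_n}\ \sup_{\eta\in\Theta}P_\eta\big\{|T_n-f_1^{(\nu)}(x_1)|>\rho_n\big\}\ge\tfrac12,$$

*where the infimum is over all estimators.*

## 5. Conclusion.

With at least three inputs and smooth components whose slopes are bounded away from zero, a limit theory of the SLS form holds for the general strongly separable model. Strict monotonicity is all that is required of the link. With two inputs it is not enough.

The estimator is not a marginal integration estimator, so we do not settle the question raised by SLS about integration without higher order kernels. We also do not treat data-driven choices of $r$ and $L$, or finite sample performance.

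## A. Appendix.

Theorem 1 uses the following conditions.

- **A1:** *$K$ is a bounded probability density supported in $[-1,1]$, $p\ge1$, and $h=h_0n^{-1/(2p+3)}$ with $h_0>0$.*
- **A2:** *$\eta\in\Theta$, where $r\ge2$ and $L\ge2$ are known.*
- **A3:** *$G$ is real valued and nondecreasing on the range of $\eta$, and $\kappa=\inf_v\{G(v+\frac1{4L})-G(v)\}>0$. The infimum is over $v$ for which both arguments lie in that range.*
- **A4:** *$\sigma^2$ is continuous and positive on $[0,1]^d$, and $\sup_xE[\epsilon^21\{|\epsilon|>a\}\mid X=x]\to0$ as $a\to\infty$.*
- **A5:** *$\varphi$ is positive and Lipschitz on $[0,1]^d$.*

Every strictly increasing $G$ satisfies (A3), since each interval in the infimum contains a cell of a fixed finite grid. So do step functions with sufficiently narrow steps. The last part of (A4) holds if $\epsilon/\sigma(X)$ is independent of $X$.

We extend $G$ by constants to the real line and write $dG$ for its finite Stieltjes measure. Up to the end of the proof of Theorem 2 we assume (5), and $c,C$ denote positive constants depending only on $d,r,L,M$.

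For $\theta\in\Theta$ put $\Delta=\eta-\theta$ and $Db=b(x)-b(x')$, and define

$$[\![F]\!]=\frac1g\iint F(x,x')\,1\{|D\theta|\le g\}\,\varphi(x)\varphi(x')\,dx\,dx',\qquad\Psi(b)=[\![Dm\,Db]\!].$$

The first lemma is a stability property of Pexider's equation. Results of this kind go back to Hyers (1941). We prove the version we need.

**Lemma 1.** *Let $A_1,A_2,H$ be continuous, and let $e(y,z)=A_1(y)+A_2(z)-H(y+z)$ have norm $\rho$ in $L^2([0,1]^2)$. Then $A_1$ and $A_2$ are within $C\rho$, in $L^2[0,1]$, of two affine functions with the same slope.*

**Proof:** For $y,z\in[0,\frac23]$ and $t\in[0,\frac13]$,

$$\{A_1(y+t)-A_1(y)\}-\{A_2(z+t)-A_2(z)\}=e(y+t,z)-e(y,z+t).\tag{6}$$

Averaging over $z$ shows that $A_1(y+t)-A_1(y)$ is within $C\rho$, in $L^2(dy\,dt)$, of a function of $t$ alone.

Fix a smooth $\chi$ supported in $(0,\frac13)$ with $\int\chi=1$, and put $\bar A(y)=\int\chi(t)A_1(y+t)dt$. Integrating $A_1(y+t)-A_1(y)$ against $\chi(t)$ gives $\bar A-A_1$. Integrating it against $-\chi'(t)$ gives $\bar A'$. Both functions are therefore within $C\rho$ of constants in $L^2[0,\frac23]$. Hence $A_1$ is within $C\rho$ of an affine function there.

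By reflection the same holds on $[\frac13,1]$. The two affine functions are within $C\rho$ of each other on the overlap, and so on $[0,1]$. The same argument applies to $A_2$. Inserting both approximations in (6) shows that their slopes differ by at most $C\rho$. ∎

**Lemma 2.** *For every $\beta$ and $q\in L^2[0,1]$,*

$$[\![\,|Dm|\,|q(x_\beta)|\,]\!]\le C\|q\|(\|\Delta\|+g).$$

*Consequently $|\Psi(b)|\le C\|b\|(\|\Delta\|+g)$ for $b\in\mathcal H$.*

**Proof:** Integrating first over a coordinate other than $x_\beta$ gives, for every $v$,

$$\frac1g\int|q(x_\beta)|\,1\{|\theta(x)-v|\le g\}\,dx\le2L\|q\|.\tag{7}$$

Suppose for the moment that $G$ is smooth. Then $|G(\eta)-G(\theta)|=|\Delta|\int_0^1G'(\theta+u\Delta)du$, and $\theta+u\Delta\in\Theta$. The same order of integration gives

$$\int q(x_\beta)^2\,G'(\theta+u\Delta)\,dx\le2ML\|q\|^2.$$

Apply this to $q$ and to each component of $\Delta$. The Cauchy–Schwarz inequality yields

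$$\int|q(x_\beta)|\,|G(\eta)-G(\theta)|\,dx\le C\|q\|\,\|\Delta\|.\tag{8}$$

Mollification and Fatou's lemma extend (8) to every monotone $G$, because $\eta(X)$ and $\theta(X)$ have densities.

On $\{|D\theta|\le g\}$ we have

$$|Dm|\le|G(\eta)-G(\theta)|(x)+|G(\eta)-G(\theta)|(x')+\big[G\{\theta(x')+g\}-G\{\theta(x')-g\}\big].$$

For the first term, integrate over $x'$ by (7) with $q=1$, and then use (8). For the other two, integrate over $x$ by (7). Their integrals over $x'$ are at most $C\|\Delta\|$ and $4LMg$, respectively. ∎

**Lemma 3.** *If $d\ge3$, then $\Psi(\Delta)\ge c\|\Delta\|^2-Cg^2$ for all $\theta\in\Theta$.*

**Proof:** We have $\Psi(\Delta)=[\![Dm\,D\eta]\!]-[\![Dm\,D\theta]\!]$. By Lemma 2 with $q=1$, the last term is at most $Cg(\|\Delta\|+g)$ in absolute value. It is therefore enough to show that

$$\|\Delta\|\le C\rho,\qquad\text{where }\rho^2=[\![Dm\,D\eta]\!]+g^2.$$

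*Reduction to one level.* Use the coordinates $y_\beta=f_\beta(x_\beta)$. They range over intervals $E_\beta$ with lengths in $[1/L,L]$. In these coordinates $\eta=\Sigma y$, the sum of the entries of $y$, and $\theta=A(y)=\sum_\beta A_\beta(y_\beta)$ with $L^{-2}\le A_\beta'\le L^2$. Since $G(a)-G(a')\ge dG((a',a))$ for $a'<a$,

$$\int\mathcal C(v)\,dG(v)\le C\rho^2,\qquad\mathcal C(v)=\frac1g\iint_{\Sigma y'<v<\Sigma y}(\Sigma y-\Sigma y')\,1\{|A(y)-A(y')|\le g\}\,dy\,dy'.$$

Let $Q\subset E_1\times\dots\times E_{d-1}$ be any cube of side $\varepsilon=1/(8dL^5)$ with edges parallel to the axes. Consider the levels $v$ such that $v-\Sigma z$ lies in the middle half of $E_d$ for all $z\in Q$. They form an interval in the range of $\eta$, of length at least $\frac1{2L}-d\varepsilon>\frac1{4L}$. This interval has $dG$-measure at least $\kappa$, so it contains a level $v$ with $\mathcal C(v)\le C\rho^2$. Fix this $v$, and let $F(z)=A(z,v-\Sigma z)$ be the value of $\theta$ on the corresponding level surface of $\eta$.

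*The function $F$ is nearly constant on $Q$.* Take $z,z'\in Q$ with $\ell=F(z')-F(z)>0$. Then $\ell\le2dL^2\varepsilon$, so $L^2\ell\le\frac1{4L}$. The points

$$y=(z,\ v-\Sigma z+a),\qquad y'=(z',\ v-\Sigma z'-a'),\qquad 0<a,a'<L^2\ell,$$

therefore stay in $\prod_\beta E_\beta$.

Change variables from $(a,a')$ to $w=A(y)-F(z)$ and $w'=A(y')-F(z)$. Each of $w,w'$ covers $(0,\ell)$. Moreover $da\,da'\ge L^{-4}dw\,dw'$ and $\Sigma y-\Sigma y'=a+a'\ge L^{-2}(\ell+w-w')$. The contribution of $(z,z')$ to $\mathcal C(v)$ is thus at least

$$\frac1{L^6g}\int_0^\ell\!\!\int_0^\ell(\ell+w-w')\,1\{|w-w'|\le g\}\,dw\,dw'\ \ge\ L^{-6}(\ell^2-g^2).$$

Indeed, the integral is nonnegative, and for $\ell\ge g$ it equals $\ell(2\ell g-g^2)\ge\ell^2g$. Integrating over $(z,z')$ gives

$$\iint_{Q\times Q}\{F(z)-F(z')\}^2\,dz\,dz'\le C\rho^2.$$

*The functional equation.* So $F$ is within $C\rho$ of a constant in $L^2(Q)$. By Fubini's theorem we can fix $z_3,\dots,z_{d-1}$, if there are any, so that this remains true on the square in $(z_1,z_2)$. There $F$ minus the constant has the form $A_1(z_1)+A_2(z_2)-H(z_1+z_2)$. By Lemma 1, rescaled, $A_1$ and $A_2$ are within $C\rho$ of affine functions with a common slope on the sides of the square.

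Cover $E_1$ and $E_2$ by boundedly many intervals of length $\varepsilon$, with consecutive overlaps of at least $\varepsilon/2$. Since $Q$ was arbitrary, comparison on the overlaps extends the conclusion to all of $E_1$ and $E_2$. Any two coordinates can play the roles of the first two. As $\theta$ and $\eta$ are centred, it follows that $\|\theta-s\eta\|\le C\rho$ for some real $s$.

Finally, $\langle\theta-s\eta,\eta^0\rangle=(1-s)\|\eta^0\|^2$. Hence $|1-s|\le C\rho$ and $\|\Delta\|\le C\rho$. ∎

The last lemma shows that integration over one regressor smooths the link.

**Lemma 4.** *Let $\zeta$ be a component of an element of $\Theta$. Let $\pi$ be Lipschitz on $[0,1]$ with $\pi(0)=\pi(1)=0$. Put $q=(\pi/\zeta')\circ\zeta^{-1}$, extended by zero, and $F(y)=\int_0^1\pi(z)\,G\{y+\zeta(z)\}\,dz$. Then*

$$F'(y)=\int q(v-y)\,dG(v).$$

*Both $q$ and $F'$ are linear in $\pi$, bounded by $C\|\pi\|_\infty$, and Lipschitz with constant $C\operatorname{Lip}(\pi)$. Replacing $\zeta$ by another such component $\tilde\zeta$ changes $F'$ by at most $C\operatorname{Lip}(\pi)(\|\zeta-\tilde\zeta\|_\infty+\|\zeta'-\tilde\zeta'\|_\infty)$.*

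**Proof:** Extend $\zeta^{-1}$ to the line by the constants $0$ and $1$. The formula for $q$ then holds everywhere. The extended inverse is $L$-Lipschitz, and $\|\zeta^{-1}-\tilde\zeta^{-1}\|_\infty\le L\|\zeta-\tilde\zeta\|_\infty$. Since $\zeta'$ is Lipschitz and at least $1/L$, all three bounds hold for $q$.

Now $F(y)=\int q(v)G(y+v)dv$. By Fubini's theorem,

$$F(y_2)-F(y_1)=\int_{y_1}^{y_2}\!\int q(v-y)\,dG(v)\,dy.$$

The inner integral is continuous in $y$, and it inherits the bounds on $q$. ∎

Theorem 2 is used for Theorem 1, so it is proved first.

**Proof of Theorem 2:**

We follow the standard recursion for projected stochastic approximation; see Nemirovski, Juditsky, Lan and Shapiro (2009). Condition on the first $j-1$ batches and put $\theta=\theta^{j-1}$. Then $\widehat\Psi_j(b)$ is a U-statistic with mean $\Psi(b)$.

Let $\|b\|=1$. By (7), the kernel of this U-statistic has second moment at most $C/g$. Its conditional mean given one observation is bounded by $C(1+|Y|)(1+|b(X)|)$, which has second moment at most $C$. Hoeffding's variance formula gives

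$$\operatorname{Var}\widehat\Psi_j(b)\le C\{B^{-1}+(B^2g)^{-1}\}\le C/B.$$

Together with Lemma 2 this yields

$$E\sum_s\widehat\Psi_j(e_s)^2\le C(\|\Delta\|^2+g^2+k/B).$$

Let $P$ be the projection on the span of the $e_s$. Jackson's approximation theorem gives $\|\Delta-P\Delta\|\le Ck^{-r}$. By Lemmas 2 and 3,

$$\Psi(P\Delta)\ge c\|\Delta\|^2-C\xi,\qquad\xi=g^2+k^{-2r}.$$

Put $t_j=j+\sqrt B$ and $a_j=E\|\eta-\theta^j\|^2$. Projection on $\Theta$ does not increase the distance to $\eta$. Expand the square and use $\tau/t_j\le(\log n)/\sqrt B\to0$. For large $n$ we obtain

$$a_j\le\Big(1-\frac{c\tau}{t_j}\Big)a_{j-1}+\frac{C\tau\xi}{t_j}+\frac{C\tau^2k}{Bt_j^2}.$$

With the constants in this display, take $\tau_0=4/c$ and $u_j=(a_j-C\xi/c)_+$. Since $1-4/t_j\le(t_{j-1}/t_j)^4$,

$$t_j^4u_j\le t_{j-1}^4u_{j-1}+C\tau^2kt_j^2/B.$$

Summing over $j\le B$ gives $u_B\le C(1+\tau^2k)/B^2$. Hence $a_B\le C(k^{-2r}+\tau^2k/n)$, which is the assertion. ∎

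**Proof of Theorem 1:**

Take $\alpha=1$. Write points of the cube as $(t,z)$, and let $t_0$ be the point of estimation. Constants may now depend on the model, on $K,p,h_0$ and on $t_0$. Condition (5) holds for some $M$.

We write $\widetilde O(a_n)$ for a term that is $O_p(a_n\log^Cn)$, uniformly over $\omega\in\Omega_n$ and, where relevant, over $|t-t_0|\le h$. Bounds obtained from Chebyshev's inequality are uniform over $\Omega_n$ in this sense, because $\Omega_n$ has at most $\log n$ members.

Put $\theta=\tilde\eta$ and $\delta=n^{-r/(2r+1)}$. Then

$$n^{-1/2}\le\delta\le Ch^{p+1}\le Ch^2,\qquad h\ge cn^{-1/5},\qquad g=\widetilde O(n^{-1/2}),\qquad(nh)^{-1/2}\asymp h^{p+1}.$$

**I. The preliminary estimates.** Theorem 2 gives $\|\Delta\|=\widetilde O(\delta)$. On an interval of length $h$, $\Delta_\beta$ is within $Ch^2$ of a tangent line, and $\Delta_\beta'$ is within $Ch$ of its slope. Comparing norms of affine functions gives

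$$\|\Delta_\beta\|_\infty+h\|\Delta_\beta'\|_\infty\le C(h^{-1/2}\|\Delta\|+h^2)=\widetilde O(h^{3/2}).\tag{9}$$

By the Cauchy–Schwarz inequality,

$$\int_{-1}^1|\Delta_1(t_0+hu)|\,du=\widetilde O(h^{-1/2}\delta).\tag{10}$$

Remove a piece of length $\min(t_0,1-t_0)/(2L)$ from each end of the range of $\theta$. Let $W$ be the union of the cells that meet what remains. For large $n$, $W$ contains $\theta(t,z)$ and $\theta(t,z)+\lambda$ whenever $|t-t_0|\le h$.

Given $\mathcal D_1$, the density of $\theta(X)$ is bounded below on $W$. To see this, note that $(\theta_\beta(X_\beta))_\beta$ has a density bounded below on a box with sides in $[1/L,L]$. For $v\in W$, the hyperplane $\Sigma y=v$ meets the diagonal of this box at distance at least $c$ from the boundary.

By the binomial Chernoff bound, with probability tending to one each of the $O(1/g)$ cells of $W$ contains at least $cn_0g$ observations of $\mathcal D_2$. Let $\bar G$ equal, on each cell, the conditional mean of $Y$ given that $\theta(X)$ lies in that cell. Given the cell memberships, the cell values of $\widehat G-\bar G$ are independent and centred, with variances at most $C/(n_0g)\le Cg$. Hence, for any bounded $\phi$ determined by $\mathcal D_1$,

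$$\int_W(\widehat G-\bar G)^2=O_p(g),\qquad\int_W\phi\,(\widehat G-\bar G)=O_p(g\|\phi\|_\infty).\tag{11}$$

On a cell, $|\bar G-G|$ is at most the conditional mean of $|G(\eta)-G(\theta)|$ plus the oscillation of $G$ on that cell. Summing over the cells and using (8),

$$\int_W|\bar G-G|\le C(\|\Delta\|+g)=\widetilde O(\delta).\tag{12}$$

Write $R_i=\epsilon_i+e(X_i)$, where $e=G(\eta)-\widehat G(\theta)$. By monotonicity, $|G(\eta)-G(\theta)|\le G(\theta+\|\Delta\|_\infty)-G(\theta-\|\Delta\|_\infty)$, whose integral over $z$ is at most $C\|\Delta\|_\infty$. Since $G$ and $\bar G$ are bounded, (9), (11) and (12) give

$$\int e(t,z)^2\,dz=\widetilde O(h^{3/2}).\tag{13}$$

**II. The systematic part of the residuals.** Let $J_\theta(\omega)$ be defined like $J(\omega)$, with $\theta$ in place of $\eta$. We show that, uniformly over $\Omega_n$,

$$\frac1{Nh}\sum_{i\in\mathcal D_4}K_\nu^*(U_i)\,\omega(\overline X_i)\,e(X_i)=J_\theta(\omega)\int K_\nu^*(u)\,\Delta_1(t_0+hu)\,du+o_p(h^{p+1}).\tag{14}$$

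Condition on $\mathcal D_1$ and $\mathcal D_2$. By (13), the left side has standard deviation $\widetilde O(h^{p+1}h^{3/4})$.

To find its mean, replace the components of $\theta$ by those of $\eta$ one at a time. Put $\zeta^0=\theta$ and $\zeta^\beta=\zeta^{\beta-1}+\Delta_\beta$. The mean is $\sum_{\beta=0}^d\int K_\nu^*(u)M_\beta(t_0+hu)du$, where

$$M_0(t)=\int\omega\varphi\,(G-\widehat G)(\theta)\,dz,\qquad M_\beta(t)=\int\omega\varphi\,\{G(\zeta^\beta)-G(\zeta^{\beta-1})\}\,dz\quad(\beta\ge1).$$

For $\beta\ge1$ choose a coordinate $\gamma\notin\{1,\beta\}$. This is possible because $d\ge3$. Integrate first over $x_\gamma$, and apply Lemma 4 with $\pi=\omega\varphi$ regarded as a function of $x_\gamma$. The inner integral equals

$$\Delta_\beta(x_\beta)\int_0^1F'\Big\{\sum_{j\ne\gamma}\zeta_j^{\beta-1}(x_j)+s\Delta_\beta(x_\beta)\Big\}\,ds.$$

The second factor depends on $t=x_1$ through $\pi$ and through the argument of $F'$. By Lemma 4 and (A5), its supremum and its Lipschitz constant in $t$ are $O(\log n)$.

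For $\beta\ge2$, the supremum and the Lipschitz constant of $M_\beta$ are therefore $\widetilde O(\delta)$. Since $\int K_\nu^*=0$ for $\nu\ge1$, each such term contributes $\widetilde O(h^{\min(\nu,1)}\delta)$.

For $\beta=1$, the same formula and (9) give $M_1(t)=\Delta_1(t)\{J_\theta(\omega)+\widetilde O(h)\}$. By (10), this contributes the main term of (14), with an error $\widetilde O(h^{1/2}\delta)$.

Finally, $M_0(t)=\int_Wq_t(v)(G-\widehat G)(v)\,dv$, where $q_t$ is the density of the image of $\omega(z)\varphi(t,z)dz$ under $\theta(t,\cdot)$. This density is an average of translates of the functions $q$ in Lemma 4. So its supremum and its Lipschitz constant in $t$ are $O(\log n)$. The function $\phi(v)=\int K_\nu^*(u)q_{t_0+hu}(v)du$ thus has $\|\phi\|_\infty=\widetilde O(h^{\min(\nu,1)})$. By (11) and (12), $M_0$ contributes $\widetilde O(h^{\min(\nu,1)}\delta)$.

Either $\nu\ge1$ or $r>p+1$. In both cases every error above is smaller than $h^{p+1}$ by a power of $n$. This proves (14).

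**III. The slope and the weight.** Given $\mathcal D_1$ and $\mathcal D_2$, the standard deviation of $\widehat J(\omega)$ is $\widetilde O(\lambda^{-1}(nh)^{-1/2})$. By (11) and (12), $\int_W|\widehat G-G|=\widetilde O(n^{-1/4})$. Replacing $\widehat G$ by $G$ therefore changes the mean of $\widehat J(\omega)$ by $\widetilde O(\lambda^{-1}n^{-1/4})$. After this replacement, Lemma 4 shows that the mean is $J_\theta(\omega)+\widetilde O(h+\lambda)$. This gives the first of the bounds

$$\widehat J(\omega)-J_\theta(\omega)=\widetilde O(n^{-1/8}+h),\qquad J_\theta(\omega)-J(\omega)=\widetilde O(h^{1/2}).\tag{15}$$

The second follows from (9) and Lemma 4.

The standard deviation of $\widehat V(\omega)$ is $\widetilde O((nh)^{-1/2})$. The map $y\mapsto\min(y^2,\log n)$ has Lipschitz constant $2\sqrt{\log n}$. By (13), replacing $R_i$ by $\epsilon_i$ thus changes the mean of $\widehat V(\omega)$ by $\widetilde O(h^{3/4})$.

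By (A4), $E\{\min(\epsilon^2,\log n)\mid X=x\}\to\sigma^2(x)$ uniformly in $x$. Also $\int\omega^2=1$, and $\sigma^2\varphi$ is positive and uniformly continuous. Hence $c\le V(\omega)\le C$ and $\widehat V(\omega)/V(\omega)\to1$ in probability, uniformly over $\Omega_n$.

The sets $\Omega_n$ increase to $\Omega$. It follows that

$$J(\widehat\omega)^2/V(\widehat\omega)\to I_\alpha\quad\text{in probability in }[0,\infty].\tag{16}$$

By Lemma 4, $J(\omega)$ is the integral against $dG$ of the continuous density of the image of $\omega(z)\varphi(t_0,z)dz$ under $\eta(t_0,\cdot)$. So $0\le J(\omega)<\infty$. For the first member of $\Omega$ this density is positive on the interior of the range of $\eta(t_0,\cdot)$. That interval has length at least $2/L$, so (A3) gives $J>0$ for this weight. Thus $I_\alpha>0$, and $I_\alpha<\infty$ if $\Omega$ is finite. By (15) and (16),

$$1/\widehat J(\widehat\omega)=O_p(1),\qquad\widehat J(\widehat\omega)/J(\widehat\omega)\to1\ \text{in probability}.$$

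**IV. The limit.** Insert (14) in (3). By (10) and (15), replacing the ratio $J_\theta(\widehat\omega)/\widehat J(\widehat\omega)$ by one causes an error

$$\widetilde O\{(n^{-1/8}+h)h^{-1/2}\delta\}=o_p(h^{p+1}),$$

because $h^{-1/2}\le Cn^{1/10}$. Since $\theta_1+\Delta_1=f_1$, the pilot cancels and we are left with

$$\frac{h^\nu}{\nu!}\widehat f_1^{(\nu)}(t_0)=\int K_\nu^*(u)f_1(t_0+hu)\,du+\frac{S_n}{\sqrt{Nh}\,\widehat J(\widehat\omega)}+o_p(h^{p+1}),$$

where $S_n=\sum_{i\in\mathcal D_4}w_i\epsilon_i$ and $w_i=(Nh)^{-1/2}K_\nu^*(U_i)\,\widehat\omega(\overline X_i)$.

By Taylor's theorem with Peano's remainder, the integral equals

$$\frac{h^\nu}{\nu!}f_1^{(\nu)}(t_0)+\frac{h^{p+1}}{(p+1)!}\,\mu_{p+1}(K_\nu^*)\,f_1^{(p+1)}(t_0)+o(h^{p+1}).$$

This gives $b_\alpha$.

Given $\mathcal D_1,\mathcal D_2,\mathcal D_3$, the terms of $S_n$ are i.i.d. and centred. Its variance is $\|K_\nu^*\|_2^2V(\widehat\omega)\{1+o(1)\}$. We have $|w_i|\le C(nh)^{-1/2}\log n\to0$ and $\sum Ew_i^2\le C$, so (A4) implies Lindeberg's condition. These statements are uniform in $\widehat\omega\in\Omega_n$. Therefore

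$$S_n/V(\widehat\omega)^{1/2}\xrightarrow{L}N(0,\|K_\nu^*\|_2^2).$$

The asserted limit follows from (16), $N/n\to1$ and Slutsky's lemma.

It remains to prove (4). If $G$ is absolutely continuous, Lemma 4 gives $J(\omega)=\int\omega\,G'(\eta)\,\varphi\,dz$ at $t=t_0$, where $G'(\eta)$ is integrable in $z$. By the Cauchy–Schwarz inequality, $I_\alpha$ is at most the right side of (4).

Conversely, put $\omega_a=\min\{G'(\eta)/\sigma^2,a\}$ and extend $J$ and $V$ to it by the same integrals. Then $J(\omega_a)^2/V(\omega_a)\ge V(\omega_a)$, and $V(\omega_a)$ increases to the right side of (4) as $a\to\infty$. Each $\omega_a$ is a bounded almost everywhere limit of multiples of weights. The ratio $J^2/V$ is unchanged by scaling, and $\Omega$ is dense, so (4) follows. ∎

**Proof of the Corollary:**

If $d=2$, append an independent uniform regressor. This does not change $\int\varphi/\sigma^2$. Put $Y_i^\dagger=Y_i+2L_0\sum_\beta X_{i\beta}$. The components of its regression function have slopes in $[L_0,3L_0]$. That function can therefore be written as $c^\dagger+a\eta$, with $a\in[L_0,3L_0]$ and $\eta\in\Theta$ for $L=3$.

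Apply Theorem 1 with a dense $\Omega$, and call the resulting estimator $\widehat\eta_\alpha^{(\nu)}$. By (4), its value of $I_\alpha$ is $a^2\int\varphi/\sigma^2$.

Let $\widehat a$ be the least squares slope of $Y_i^\dagger$ on $\tilde\eta(X_i)$ in $\mathcal D_4$, with an intercept. We have $Y_i^\dagger=c^\dagger+a\tilde\eta(X_i)+a\Delta(X_i)+\epsilon_i$, and the variance of $\tilde\eta(X_i)$ is bounded below. Hence

$$\widehat a-a=O_p(\|\Delta\|+n^{-1/2})=o_p(h^{p+1-\nu}).$$

For $\nu\ge1$, use the estimator $\widehat a\,\widehat\eta_\alpha^{(\nu)}(x_\alpha)-2L_01\{\nu=1\}$. For $\nu=0$, use $\widehat a\,\widehat\eta_\alpha^{(0)}(x_\alpha)-2L_0x_\alpha$ minus the mean over $\mathcal D_4$ of $\widehat a\,\tilde\eta_\alpha(X_{i\alpha})-2L_0X_{i\alpha}$. The error in this centring is also $O_p(\|\Delta\|+n^{-1/2})$. Multiplying the limit in Theorem 1 by $a$ gives the result. ∎

**Proof of Theorem 3:**

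For each $k\ge1$ choose a smooth function $\psi_k$ of period $2^{-k}$ with

$$\int_0^1\psi_k(t)\,dt=\int_0^1t\,\psi_k(t)\,dt=0,\qquad a_k=|\psi_k^{(\nu)}(x_1)|>0.$$

This is possible because evaluation of the $\nu$th derivative is not $L^2$-continuous, and so is not a combination of the two integrals. Put $\Phi_k(t)=t+\psi_k(t)$ and

$$\eta^k(t,z)=\Phi_k(t)-\Phi_k(1-z)=\eta^0(t,z)+\psi_k(t)-\psi_k(1-z).$$

After multiplying $\psi_k$ by a small constant, $\eta^k\in\Theta$.

The function $\Phi_k$ is strictly increasing and commutes with translation by $2^{-k}$. For every integer $j$, the inequality $\eta^k\ge j2^{-k}$ is therefore equivalent to $\eta^0\ge j2^{-k}$. Hence $\lfloor2^l\eta^k\rfloor=\lfloor2^l\eta^0\rfloor$ for all $l\le k$.

Choose integers $1=N_0<N_1<\cdots$ with $\rho_{N_k}<a_k/2$ for $k\ge1$, and define the strictly increasing function

$$G(v)=\sum_{l\ge1}\frac{\lfloor2^lv\rfloor}{4^lN_{l-1}}.$$

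Both indices take values in $[-1,1]$, so $|G(\eta^k)-G(\eta^0)|\le2/N_k$. At sample size $N_k$, the Kullback–Leibler divergence between the two laws is at most $2/N_k$. By Pinsker's inequality their total variation distance tends to zero.

The two targets differ by more than $2\rho_{N_k}$, so no estimate is within $\rho_{N_k}$ of both. The two error probabilities of any estimator thus add up to at least $1-o(1)$. ∎
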